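# An entropy power inequality for transport map models

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting a monotone triangular map by maximum likelihood assigns a number to every target: the smallest negative log-likelihood that the model can reach. For unrestricted maps this number is Shannon's entropy. We ask which laws of entropy survive when the map has finitely many features. We prove that the entropy power inequality, its subset-sum refinements, and monotonicity along the central limit theorem hold exactly for every downward-closed polynomial model. They hold in every dimension, for targets with or without a density, and also when the features are selected optimally under a budget. Soft-plus rectified maps with a free intercept obey the Shannon–Stam form of these laws. We then classify the finite-dimensional feature spaces that obey them, and find all equality cases in one variable. Finally, we show that in Shannon's own inequality, addition may be replaced by any operation that is an increasing triangular map in each argument.

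## 1 Introduction

The entropy of a random vector is the best expected log-loss that any density can achieve on it. A statistician, however, optimizes over a model, and so meets a larger quantity that also contains the approximation error. Such model-dependent entropies generally lose the structural properties of Shannon's entropy [18].

Baptista, Marzouk and Zahm [2] build density models from monotone triangular maps. They minimize one objective per map component, enforce monotonicity with a soft-plus rectifier, and choose features from downward-closed index sets to keep the search tractable. The theory of such models has addressed optimization [3], approximation [19] and estimation rates [17].

The optimal value itself, as a function of the target, seems to have received no attention. For unrestricted maps it obeys the entropy power inequality [14] and increases along the central limit theorem [1]. *Does the optimal value of a finite transport model obey the same laws?* The classical theorems do not decide this. They give no control of the approximation errors on the two sides, and they are vacuous for empirical measures.

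We show that the answer depends on a condition that [2] imposes for computational reasons: the index set should be downward closed. In §3 we prove the inequalities, with the classical constants, by averaging the map fitted to a sum over some of the summands. In §4 we prove converses. These show, for example, that with Hermite functions in place of polynomials, Gaussian noise can make a target look less Gaussian. In §5 we determine the equality cases and deduce that finite transport models separate independent sources under misspecification. In §6 the same averaging gives a nonlinear entropy power inequality for mutual information.

All proofs follow the references, in sections SM.1–SM.4.

## 2 Transport maps and model entropies

Let $\eta$ be the standard normal density, let $G\sim\eta$ be independent of all other variables, and put $h_\eta=\frac12\log(2\pi e)$. Except in §6, random vectors have finite moments of all orders. They need not have densities.

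Call a function on $\mathbb R^k$ *regular* if it is $C^1$ and it and its gradient grow at most polynomially. A *component* is a regular $s$ with $\partial_ks\ge0$. The objective of [2] is
$$\mathcal J(s;X)=\mathbb E\big[\tfrac12s(X)^2-\log\partial_ks(X)\big].$$
For a class $\mathcal C$ of components, define the *model entropy* and *model entropy power* by
$$h_{\mathcal C}(X)=\tfrac12\log2\pi+\inf_{s\in\mathcal C}\mathcal J(s;X),\qquad N_{\mathcal C}(X)=\frac{e^{2h_{\mathcal C}(X)}}{2\pi e}.$$
The value $h_{\mathcal C}=-\infty$ is allowed. Since $\eta(s)\,\partial_ks$ is a sub-probability density in $x_k$, Gibbs' inequality gives
$$h_{\mathcal C}(X)\ge h(X_k\mid X_{<k}).\tag{1}$$
Equality holds if $\mathcal C$ contains the $k$-th Knothe–Rosenblatt (KR) component of $X$.

If $\mathcal C$ is invariant under $s\mapsto ts+c$ for $t>0$ and $c\in\mathbb R$, optimizing over $t$ and $c$ gives
$$N_{\mathcal C}(X)=\inf_{s\in\mathcal C}Q(s;X),\qquad Q(s;X)=\frac{\operatorname{Var}s(X)}{\exp\big(2\,\mathbb E\log\partial_ks(X)\big)}.\tag{2}$$
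Here we set $Q=+\infty$ when the denominator vanishes.

Call $X$ *isotropic* if it has mean zero and identity covariance. Its *gain*
$$D_{\mathcal C}(X)=h_\eta-h_{\mathcal C}(X)$$
is the improvement in log-likelihood over the Gaussian fit.

**Feature spaces.** For a linear space $V$, let $\mathcal M(V)$ be the set of components in $V$. For a finite set $\Lambda\subset\mathbb N_0^k$ containing $e_k$, let $\mathbb P_\Lambda$ be the span of the Hermite polynomials $\mathrm{He}_\alpha$, $\alpha\in\Lambda$. If $\Lambda$ is downward closed, $\mathbb P_\Lambda$ is also spanned by the monomials $x^\alpha$, and it is invariant under translations and dilations. We write $\mathbb P_p$ for the polynomials of total degree at most $p$.

## 3 Monotone maps under convolution

Call $\mathcal C$ *stable* if it contains $x_k$ and, with each $s$, every function
$$x\mapsto t\,\mathbb E\,s(x+Y)+c,$$
where $t>0$, $c\in\mathbb R$ and $Y$ is a random vector. The following classes are stable:

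- $\mathcal M(V)$ for any finite-dimensional, translation-invariant space $V\ni x_k$ of regular functions, in particular $\mathcal M(\mathbb P_\Lambda)$ for downward-closed $\Lambda$;
- the subclass of such an $\mathcal M(\mathbb P_\Lambda)$ in which $\partial_ks$ is a sum of squares, as in [6];
- the additive components $\sum_ju_j(x_j)$;
- any union of stable classes.

The last item includes the union $\mathcal B_m$ of $\mathcal M(\mathbb P_\Lambda)$ over all downward-closed $\Lambda$ with $|\Lambda|\le m$. Thus $h_{\mathcal B_m}$ is the best value attainable by adaptive selection of $m$ features.

Let $X^1,\dots,X^n$ be independent in $\mathbb R^k$. A *fractional partition* assigns weights $\beta_A\ge0$ to the nonempty sets $A\subseteq[n]$, with $\sum_{A\ni i}\beta_A=1$ for each $i$. Terms of weight zero are omitted from sums.

**Theorem 1.** *For every stable class $\mathcal C$ and every fractional partition,*
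$$N_{\mathcal C}\Big(\sum_{i=1}^nX^i\Big)\ge\sum_A\beta_A\,N_{\mathcal C}\Big(\sum_{i\in A}X^i\Big).\tag{3}$$
*In particular, $N_{\mathcal C}(X+Y)\ge N_{\mathcal C}(X)+N_{\mathcal C}(Y)$ for independent $X$ and $Y$.*

A full triangular model on $\mathbb R^d$ has optimal value $\sum_kh_{\mathcal C_k}(X_{1:k})$. Its entropy power is the geometric mean of the $d$ component entropy powers. It also satisfies (3), because the geometric mean is monotone, concave and homogeneous.

Now fix $a_i>0$ with $\sum_ia_i^2=1$, and set
$$\lambda_A=\sum_{i\in A}a_i^2,\qquad Z_A=\lambda_A^{-1/2}\sum_{i\in A}a_iX^i.$$
Then $\sum_A\beta_A\lambda_A=1$. If the stable class $\mathcal C$ is also invariant under dilations, then $N_{\mathcal C}(tX)=t^2N_{\mathcal C}(X)$ for $t>0$. Concavity of the logarithm turns (3) into the *Shannon–Stam form*
$$h_{\mathcal C}(Z_{[n]})\ge\sum_A\beta_A\lambda_A\,h_{\mathcal C}(Z_A).\tag{4}$$

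**Corollary 2.** *Let $\mathcal C$ be $\mathcal B_m$, or $\mathcal M(\mathbb P_\Lambda)$ with $\Lambda$ downward closed. Let $X$ be isotropic, and let $Z_n$ be the sum of $n$ independent copies divided by $\sqrt n$. Then $D_{\mathcal C}(Z_n)$ is nonincreasing, and it is $O(1/n)$ as $n\to\infty$. Moreover, for $0<a<1$,*
$$D_{\mathcal C}\big(aX+\sqrt{1-a^2}\,G\big)\le a^2D_{\mathcal C}(X).$$

For example, take random signs and monotone cubics. By convexity and symmetry the optimal cubic is odd, and (2) gives $D(Z_1)=\log3$ and $D(Z_2)=\frac12\log\frac98$. The gains decrease to zero, although the relative entropy of every $Z_n$ from the Gaussian is infinite.

**Rectified maps.** The rectifier of [2] is
$$R_k(f)(x)=f(x_{<k},0)+\int_0^{x_k}g\big(\partial_kf(x_{<k},t)\big)\,dt.$$
We assume that $g>0$ is strictly increasing, convex and log-concave, that $g(0)=1$, and that $g$ and $\log g$ are Lipschitz. Such a $g$ is $C^1$ with $g'(0)>0$. The modified soft-plus and the shifted exponential linear unit both qualify.

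Averaging generally takes a rectified expansion out of its model, so Theorem 1 does not apply. However, the average can be replaced by a model element that does at least as well, provided that the intercept can be refitted. Let
$$\mathcal R_\Lambda=\{R_k(f)+u(x_{<k}):\ f\in\mathbb P_\Lambda,\ u\text{ Borel}\}.$$
The objective and the model entropy make sense on this class. For $k=1$ and downward-closed $\Lambda$, it is exactly the finite model $R_1(\mathbb P_\Lambda)$.

**Theorem 3.** *Let $\Lambda$ be downward closed.*

*(a) The class $\mathcal R_\Lambda$ satisfies (4), and so does any union of such classes. Their gain is therefore nonincreasing along the central limit theorem and under Gaussian noise.*

*(b) If $\Lambda$ contains a mixed index $e_j+e_k$ with $j<k$, then (4) fails for the class $R_k(\mathbb P_\Lambda)$, whose intercept is tied to the expansion.*

The example in (b) uses an uncentered target and exploits the fixed anchor $x_k=0$.

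**Related work.** For Shannon's entropy, the leave-one-out case of (3) is due to Artstein, Ball, Barthe and Naor [1], and general subset sums were treated in [8, 9]. Theorem 1 for the class of all components, together with (1), returns these inequalities whenever the KR map of the sum is regular. For discrete laws, Shannon's entropy satisfies analogues with error terms [5, 15, 16]. Our inequalities concern a different functional and are exact.

Rioul [12] proves the entropy power inequality by transporting Gaussians to the summands and rotating; see also [4]. We instead average a map defined on the sum, which lets us stay inside a model. The variance estimate that we use is the one from Fisher-information proofs [8]. The closest finite-dimensional precedent is the superadditivity of the variance of polynomial Pitman estimators [7]. Indeed, replacing the geometric mean in (2) by an arithmetic mean gives a reciprocal Fisher information. Convex, log-concave link functions also appear in Paninski's work on point-process likelihoods [10].

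## 4 Admissible features

Let $V$ be any finite-dimensional space of regular functions that contains the affine functions. Replacing $V$ by the span of $\mathcal M(V)$ does not change the model, so we assume that $\mathcal M(V)$ spans $V$.

**Theorem 4.** *Let $\mathcal C=\mathcal M(V)$.*

*(a) The entropy power inequality holds for all targets if and only if $V$ is translation invariant.*

*(b) The inequality $D_{\mathcal C}(aX+\sqrt{1-a^2}\,G)\le D_{\mathcal C}(X)$ holds for all isotropic $X$ and all $0<a<1$ if and only if $V$ is spanned by polynomial eigenfunctions of $\Delta-x\cdot\nabla$.*

*(c) The Shannon–Stam inequality (4) holds for all targets if and only if $V$ is a space of polynomials invariant under translations and dilations.*

*When $V=\mathbb P_\Lambda$, the conditions in (a) and (c) each say that $\Lambda$ is downward closed.*

Rectification does not remove the need for polynomials.

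**Proposition 5.** *Let $k=1$ and $\mathcal C=R_1(V)$, where $V$ is any finite-dimensional space of regular functions that contains a non-polynomial. For every $0<a<1$ there is an isotropic $X$, with density between $\eta/2$ and $3\eta/2$, such that*
$$D_{\mathcal C}(X)=0<D_{\mathcal C}\big(aX+\sqrt{1-a^2}\,G\big).$$

This applies to the Hermite functions used in [2]. The target is already standardized and satisfies the tail condition of that paper.

## 5 Equality cases and source separation

Let $k=1$ and let $p\ge3$ be odd. Write $h_p$ and $N_p$ for the model $\mathcal M(\mathbb P_p)$. Even degrees give no new monotone polynomials. Call $X$ *$p$-Gaussian* if its cumulants satisfy
$$\kappa_3=\dots=\kappa_p=0,\qquad\kappa_{p+1}\ge0.$$

**Theorem 6.** *Let $X$ and $Y$ be independent and nonconstant. Then $N_p(X+Y)=N_p(X)+N_p(Y)$ if and only if both are $p$-Gaussian. These are also exactly the nonconstant laws with $N_p(X)=\operatorname{Var}X$.*

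Consider now a map that applies an invertible matrix $B$ and then a monotone polynomial of degree at most $p$ to each coordinate. Optimizing the polynomials leaves the negative log-likelihood
$$L(B)=\sum_jh_p\big((BX)_j\big)-\log|\det B|.$$

**Corollary 7.** *Let $X=M\xi$, where $M$ is invertible and $\xi$ has independent nonconstant coordinates, at most one of them $p$-Gaussian. Then $B$ minimizes $L$ if and only if $BM$ is a scaled permutation matrix.*

The sources need not belong to the model, and they may be discrete. The passage from superadditivity to source separation is Pham's [11]. Samworth and Yuan [13] obtain a comparable robustness for the infinite-dimensional log-concave model.

## 6 Triangular operations

Averaging also applies when the inputs are combined nonlinearly. Call a Borel map $F:(\mathbb R^d)^n\to\mathbb R^d$ a *triangular operation* if each $F_k$ depends only on the first $k$ coordinates of the arguments, and is strictly increasing in the $k$-th coordinate of each argument. Write $X^{-i}=(X^j)_{j\ne i}$, and let $I$ denote mutual information.

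**Theorem 8.** *Let $X^1,\dots,X^n$ be independent, let $F$ be a triangular operation, and suppose that $Z=F(X^1,\dots,X^n)$ has a density. Then*
$$\sum_{i=1}^n\exp\Big(-\frac2d\,I(Z;X^{-i})\Big)\le1.\tag{5}$$

No smoothness or moments are assumed. For addition with finite entropies, $I(Z;X^{-i})=h(Z)-h(X^i)$, and (5) is Shannon's inequality. For $d=1$ and finite entropies it says that
$$e^{2h(Z)}\ge\sum_ie^{2h(Z\mid X^{-i})}$$
for every coordinatewise strictly increasing function of independent variables. We have not found this inequality in the literature. A discrete inequality for coordinatewise injective functions appears in [20].

The bound is attained for any prescribed positive input and output densities. Take $F=T\big(\sum_ia_iS^{(i)}(x^i)\big)$, where $S^{(i)}$ is the KR map of $X^i$ and $T$ is the inverse KR map of the output law. The $i$-th term of (5) is then $a_i^2$.

## 7 Conclusion

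The optimal likelihood of a downward-closed polynomial transport model obeys the entropy power inequality at every model size. Among finite-dimensional linear feature spaces, the Shannon–Stam form singles out the polynomial spaces invariant under translation and dilation. These results concern global optima, and make no claim about the output of a greedy search. We have not settled (4) for rectified components with $k\ge2$, a tied intercept and no mixed index.

## SM.1 Proofs of the convolution inequalities

We first recall the variance drop lemma [8].

**Lemma 9.** *If $\zeta$ is a square-integrable function of independent $X^1,\dots,X^n$, then for every fractional partition*
$$\sum_A\beta_A\operatorname{Var}\mathbb E[\zeta\mid X^i,\ i\in A]\le\operatorname{Var}\zeta.$$

*Proof.* Let $\zeta=\sum_B\zeta_B$ be the orthogonal Hoeffding decomposition. The variance indexed by $A$ equals $\sum_{\emptyset\ne B\subseteq A}\mathbb E\zeta_B^2$. Each nonempty $B$ receives total weight $\sum_{A\supseteq B}\beta_A\le1$. ∎

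**Proof of Theorem 1.** Put $X=\sum_iX^i$ and $X^A=\sum_{i\in A}X^i$. Take $s\in\mathcal C$ with $Q(s;X)<\infty$, and define
$$s_A(x)=\mathbb E\,s(x+X-X^A).$$
Stability gives $s_A\in\mathcal C$. By independence and dominated convergence,
$$s_A(X^A)=\mathbb E[s(X)\mid X^i,\ i\in A],\qquad \partial_ks_A(X^A)=\mathbb E[\partial_ks(X)\mid X^i,\ i\in A].$$
Jensen's inequality gives $\mathbb E\log\partial_ks_A(X^A)\ge\mathbb E\log\partial_ks(X)$. Together with Lemma 9, this yields
$$\sum_A\beta_AQ(s_A;X^A)\le e^{-2\mathbb E\log\partial_ks(X)}\sum_A\beta_A\operatorname{Var}s_A(X^A)\le Q(s;X).\tag{6}$$
Apply (2) and take the infimum over $s$. ∎

Write $\delta v=x_kv-\partial_kv$. Gaussian integration by parts gives $\int w\,\delta v\,d\eta=\int v\,\partial_kw\,d\eta$ for regular $v$ and $w$. In particular, $\int\delta v\,d\eta=0$.

If $X$ is isotropic and $x_k+v$ is a component, then $\log(1+t)\le t$ gives
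$$\mathcal J(x_k+v;X)\ge\tfrac12+\mathbb E\,\delta v(X)+\tfrac12\mathbb E\,v(X)^2.\tag{7}$$
If $v$ is a component and $c\in\mathbb R^k$, dominated convergence gives
$$\frac{d}{d\epsilon}\Big|_{0+}\mathcal J(x_k-c_k+\epsilon v;Z)=\mathbb E\big[(Z_k-c_k)v(Z)-\partial_kv(Z)\big].\tag{8}$$

**Proof of Corollary 2.** For monotonicity, use (4) with $a_i=n^{-1/2}$ and weight $1/(n-1)$ on each set of size $n-1$. For the noise bound, use two summands and $h_{\mathcal C}(G)=h_\eta$.

For the rate, (7) gives, for large $n$,
$$D_{\mathcal M(\mathbb P_\Lambda)}(Z_n)\le\frac12\sup_{0\ne v\in\mathbb P_\Lambda}\frac{(\mathbb E\,\delta v(Z_n))^2}{\mathbb E\,v(Z_n)^2}.$$
By the cumulant expansion, each moment of $Z_n$ differs from the Gaussian moment by $O(n^{-1/2})$. On the unit sphere of $\mathbb P_\Lambda$, the numerator is therefore uniformly $O(1/n)$, and the denominator is eventually bounded away from zero. The class $\mathcal B_m$ is a finite union of such models. ∎

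**Proof of Theorem 3(a).** Let $Z=Z_{[n]}$, and take $s=R_k(f)+u$ with $\mathcal J(s;Z)<\infty$. Fix $A$ and put $a=\sqrt{\lambda_A}$. Then $Z=aZ_A+W$, with $W$ independent of $(X^i)_{i\in A}$. Define
$$\bar r(x)=a^{-1}\mathbb E\,R_k(f)(ax+W),\qquad f_A(x)=a^{-1}\mathbb E\,f(ax+W).$$
Since $\Lambda$ is downward closed, $f_A\in\mathbb P_\Lambda$. Convexity and log-concavity of $g$ give, respectively,
$$0<\partial_kR_k(f_A)(x)=g\big(\mathbb E\,\partial_kf(ax+W)\big)\le\partial_k\bar r(x),\tag{9}$$
$$\mathbb E\log g\big(\partial_kf_A(Z_A)\big)\ge\mathbb E\log g\big(\partial_kf(Z)\big).\tag{10}$$

Let $Y=(Z_A)_{<k}$. Obtain $s_A\in\mathcal R_\Lambda$ by subtracting from $R_k(f_A)$ the conditional mean of $R_k(f_A)(Z_A)$ given $Y$.

A variance is half the mean squared difference of two independent copies. By (9), for fixed $Y$ the increments of $s_A$ in $x_k$ are no larger than those of $\bar r$. Moreover, $\bar r(Z_A)$ differs from $a^{-1}\mathbb E[s(Z)\mid X^i,\ i\in A]$ by a function of $Y$. Hence
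$$\mathbb E\,s_A(Z_A)^2\le\mathbb E\operatorname{Var}\big(\bar r(Z_A)\mid Y\big)\le\lambda_A^{-1}\operatorname{Var}\mathbb E[s(Z)\mid X^i,\ i\in A].$$
Combining this with (10) and Lemma 9 gives
$$\sum_A\beta_A\lambda_A\,\mathcal J(s_A;Z_A)\le\mathcal J(s;Z).$$
Take the infimum over $s$. Each $s_A$ uses the same index set as $s$, so the argument also covers unions. ∎

**Proof of Theorem 3(b).** Let $\mathcal C=R_k(\mathbb P_\Lambda)$. It contains $s_0=R_k(x_jx_k)=g(x_j)x_k$. Choose $X$ so that $(X_{<k},s_0(X))$ is standard normal. All moments of $X$ are finite because $\log g$ is Lipschitz. The translate $X'=X-e_k$ has KR component $s^*=g(x_j)(x_k+1)$. Both vectors have the same finite conditional entropy $h_0=h(X_k\mid X_{<k})$.

We claim that $h_{\mathcal C}(X')>h_0$. By (1), $s^*$ minimizes $\mathcal J(\cdot\,;X')$ over all components. Comparing it with the midpoint $(s+s^*)/2$ gives
$$\mathcal J(s;X')-\mathcal J(s^*;X')\ge\tfrac14\mathbb E\,(s-s^*)^2(X').$$
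If the claim failed, some sequence $s_n\in\mathcal C$ would therefore converge to $s^*$ Lebesgue almost everywhere. The $s_n$ are monotone in $x_k$ and $s^*$ is continuous, so $s_n(x_{<k},0)\to g(x_j)$ for almost every $x_{<k}$. The functions $s_n(\cdot,0)$ are polynomials of bounded degree, so $g$ would be a polynomial. This is impossible for a positive, nonconstant Lipschitz function.

Now put $b=\sqrt{1-a^2}$ and $Y=G+e_k/b$. By (1), $h_{\mathcal C}(Y)\ge h_\eta$. Inequality (4) would give
$$\tfrac12\log2\pi+\mathcal J(s_0;aX'+bG+e_k)\ge a^2h_{\mathcal C}(X')+b^2h_\eta.$$
As $a\to1$, the left side tends to $h_0$, contradicting the claim. ∎

## SM.2 Proofs of the converses

Fix $0<a\le1$ and $c\in\mathbb R^k$. Put $b=\sqrt{1-a^2}$ and
$$P_{a,c}v(x)=\mathbb E\,v(ax+bG+c).$$

**Lemma 10.** *Let $V$ be a finite-dimensional space of regular functions, and let $v\in V$ satisfy $P_{a,c}v\notin V+\mathbb P_1$. There is an isotropic $X$, with density between $\eta/2$ and $3\eta/2$, such that $\mathbb E\,\delta u(X)=0$ for all $u\in V$, while $Z=aX+bG+c$ satisfies*
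$$\mathbb E\big[(Z_k-c_k)v(Z)-\partial_kv(Z)\big]<0.$$

*Proof.* For regular $w$,
$$\int\mathrm{He}_{\alpha+e_k}\,\delta w\,d\eta=(\alpha_k+1)\int\mathrm{He}_\alpha\,w\,d\eta.$$
Thus $\delta w\in\mathbb P_2$ forces $w\in\mathbb P_1$. It follows that $\delta P_{a,c}v$ lies outside the finite-dimensional space $E=\delta V+\mathbb P_2$.

A linear functional that vanishes on the common kernel of finitely many others is a combination of them. Applying this on $L^\infty(\eta)$ and rescaling, we find $\phi$ with $|\phi|\le\frac12$, orthogonal to $E$ in $L^2(\eta)$, such that $\int\phi\,\delta P_{a,c}v\,d\eta<0$.

Let $X$ have density $(1+\phi)\eta$. Orthogonality to $E$ makes this an isotropic probability density with $\mathbb E\,\delta u(X)=0$ on $V$. Integrating by parts in $G_k$ gives
$$\mathbb E\big[(Z_k-c_k)v(Z)-\partial_kv(Z)\big]=\mathbb E\big[aX_kv(Z)-a^2\partial_kv(Z)\big]=a\,\mathbb E\,\delta P_{a,c}v(X)<0.\quad∎$$

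**Proof of Theorem 4.** Suppose that $P_{a,c}V\not\subseteq V$. Since components span $V$, Lemma 10 applies to some component $v$. For the resulting $X$, (7) gives $h_{\mathcal C}(X)=h_\eta$. The map $x_k-c_k$ has objective $\frac12$ at $Z$, and by (8) it can be improved. Thus
$$h_{\mathcal C}(aX+bG+c)<h_\eta=h_{\mathcal C}(X).\tag{11}$$

(a) The entropy power inequality with the constant summand $c$ excludes (11) for $a=1$. So $V$ is translation invariant. The converse is Theorem 1.

(b) The stated inequality excludes (11) for $c=0$. So $V$ is invariant under the self-adjoint Mehler operator $P_{a,0}$, and is spanned by its eigenvectors. Since $P_{a,0}\mathrm{He}_\alpha=a^{|\alpha|}\mathrm{He}_\alpha$, these are the polynomial eigenfunctions of $\Delta-x\cdot\nabla$.

Conversely, for such $V$ the operator $P_{a,0}$ preserves $\mathcal C$. Apply (6) to the summands $aX$ and $bG$. Bound the Gaussian term by (1) and (2), used for the class of all components. This gives
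$$Q(s;aX+bG)\ge a^2Q(P_{a,0}s;X)+b^2.$$
Hence $N_{\mathcal C}(aX+bG)\ge a^2N_{\mathcal C}(X)+b^2\ge N_{\mathcal C}(X)$, because $N_{\mathcal C}(X)\le1$ for isotropic $X$.

(c) Inequality (4), with second variable $G+c/b$, excludes (11) for all $a<1$ and all $c$. Taking $c=0$ shows that $V$ consists of polynomials and is preserved by $\Delta-x\cdot\nabla$. Letting $a\to1$ shows that $V$ is translation invariant, hence closed under differentiation. It is therefore preserved by $x\cdot\nabla$, which generates the dilations. The converse was shown in §3.

Finally, $\partial_j\mathrm{He}_\alpha=\alpha_j\mathrm{He}_{\alpha-e_j}$. So $\mathbb P_\Lambda$ is closed under differentiation exactly when $\Lambda$ is downward closed. ∎

**Proof of Proposition 5.** The space $V+\mathbb P_1$ contains a non-polynomial. By the eigenvector argument above, it is not invariant under $P_{a,0}$. Since $\mathbb P_1$ is invariant, Lemma 10 applies with $c=0$ to some $v\in V$. Let $X$ and $Z$ be as in that lemma, and put $\gamma=g'(0)>0$.

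Convexity and log-concavity give $g(t)\ge1+\gamma t$ and $\log g(t)\le\gamma t$. For $s=R_1(f)$ with $f\in V$, the function $s-x-\gamma f$ is thus nondecreasing, so its covariance with $X$ is nonnegative. Therefore
$$\mathcal J(s;X)\ge\mathbb E[Xs(X)]-\tfrac12-\gamma\,\mathbb Ef'(X)\ge\tfrac12+\gamma\,\mathbb E\,\delta f(X)=\tfrac12.$$
The identity $R_1(0)$ attains this value, so $D_{\mathcal C}(X)=0$.

Since $\mathbb EZ=0$, the derivative of $\mathcal J(R_1(\epsilon v);Z)$ at $\epsilon=0$ is $\gamma\,\mathbb E\,\delta v(Z)<0$. Hence $D_{\mathcal C}(Z)>0$. ∎

## SM.3 Proofs for the equality cases

**Proof of Theorem 6.**

*Step 1: the infimum in (2) is attained and positive.* Normalize $s$ by $s(0)=0$ and unit coefficient norm. This leaves a compact set of strictly increasing polynomials. On it, $\operatorname{Var}s(X)$ is continuous and positive. Also, $\mathbb E\log s'(X)$ is bounded above and, by Fatou's lemma, upper semicontinuous. The claim follows.

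*Step 2: laws with no gain.* Standardize $X$. By (7) and (8), $N_p(X)=1$ exactly when $\mathbb E\,\delta s(X)\ge0$ for all $s\in\mathcal M(\mathbb P_p)$. Recall that $\delta\,\mathrm{He}_j=\mathrm{He}_{j+1}$.

For $2\le j<p$ and any real $t$, the polynomial $\mathrm{He}_p+t\,\mathrm{He}_j+Kx$ is increasing once $K$ is large. The condition therefore forces
$$\mathbb E\,\mathrm{He}_j(X)=0\quad(3\le j\le p),\qquad\mathbb E\,\mathrm{He}_{p+1}(X)\ge0.$$
These relations also suffice, since the coefficient of $\mathrm{He}_p$ in a nondecreasing polynomial is nonnegative. They say that $X$ is $p$-Gaussian, by the formal identity
$$\sum_j\mathbb E\,\mathrm{He}_j(X)\,\frac{t^j}{j!}=\exp\sum_{j\ge3}\kappa_j\frac{t^j}{j!}.$$
Cumulants and variances add, so two $p$-Gaussian laws give equality in the theorem.

*Step 3: equality forces a constant derivative on the supports.* Assume equality, and let $s$ be optimal for $X+Y$. Put $u(x)=\mathbb Es(x+Y)$ and $v(y)=\mathbb Es(X+y)$. Every inequality in (6) is tight, and $u$ and $v$ are optimal for $X$ and $Y$. Their variances are positive, so equality holds in both uses of Jensen's inequality:
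$$s'(X+Y)=u'(X)=v'(Y)\quad\text{almost surely}.$$
By independence, the common value is a constant $c>0$. Let $A$ and $B$ be the supports of $X$ and $Y$. Then $s'=c$ on $A+B$, and $u'=c$ on $A$.

If $s$ is affine, so are $u$ and $v$, and Step 2 finishes the proof. Suppose instead that $r=\deg s'=\deg u'>0$. Then $A$ and $B$ are finite. By symmetry, assume that $m=|A|\le|B|$.

*Step 4: counting zeros.* Factor $u'=\rho\,\omega$, where $\rho\ge0$ is monic with only real roots and $\omega>0$ on $\mathbb R$. We claim that $\deg\omega\ge2m-2$.

If $\rho=1$, then $\deg\omega=r\ge|A+B|\ge2m-1$.

Otherwise, let $z_1<\dots<z_l$ be the roots of $\rho$, each of multiplicity at least two. For $y\in B$ we have
$$0\le\Pr(Y=y)\,s'(x+y)\le u'(x).$$
So $s'$ vanishes at $z_j+y$ to at least the multiplicity of $z_j$. The points $z_j+\min B$, together with the points $z_l+y$ for $y\in B\setminus\{\min B\}$, are distinct. Hence $r\ge\deg\rho+2(|B|-1)$, which proves the claim.

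*Step 5: improving $u$.* Write $A=\{x_1<\dots<x_m\}$. Counting dimensions gives a nonzero $w\in\mathbb P_{2m-2}$ with
$$w(x_j)=0,\qquad\int_{x_{j-1}}^{x_j}\rho\,w=0\qquad(2\le j\le m).$$
Each integral condition forces a root in the open interval. This accounts for $2m-2$ distinct roots, so $w(x_1)\ne0$. Choose the sign so that $w(x_1)>0$.

By Step 4, $w/\omega$ is bounded. For small $\epsilon>0$, the polynomial
$$u_\epsilon(x)=u(x)+\epsilon\int_{x_1}^x\rho\,w$$
therefore lies in $\mathcal M(\mathbb P_p)$. It equals $u$ on $A$. Its derivative equals $u'$ at $x_2,\dots,x_m$, and is strictly larger at $x_1$, because $u'(x_1)=c$ implies $\rho(x_1)>0$. Thus $Q(u_\epsilon;X)<Q(u;X)$, contradicting optimality. ∎

**Proof of Corollary 7.** Put $C=BM$. The model is invariant under $s\mapsto-s(-\,\cdot)$, so $N_p(t\xi_i)=t^2N_p(\xi_i)$ for all real $t$. Theorem 1 and Hadamard's inequality give
$$\prod_jN_p\big((C\xi)_j\big)\ge\prod_j\sum_iC_{ji}^2N_p(\xi_i)\ge(\det C)^2\prod_iN_p(\xi_i)>0.$$
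This says that $L(B)\ge L(M^{-1})$, and scaled permutations give equality. Any other invertible $C$ has a row with two nonzero entries. Apply Theorem 6 to those two summands, and Theorem 1 to add the rest. The first inequality is then strict. ∎

## SM.4 Proof for triangular operations

**Lemma 11.** *Let $U$ be uniform on $(0,1)$ and independent of $R$. Suppose that $W=w(U,R)$ is standard normal and that $w$ is nondecreasing in its first argument. Then*
$$e^{-2I(W;R)}\le\operatorname{Var}\mathbb E[W\mid U].$$

*Proof.* We may assume that $I(W;R)<\infty$. For almost every $r$, the law of $w(U,r)$ then has a density $\rho_r$, and its distribution function sends $w(u,r)$ to $u$. Differentiating gives $\rho_r(w(u,r))\,\partial_uw(u,r)=1$ for almost every $u$. Hence
$$I(W;R)=\mathbb E\log\frac{\rho_R(W)}{\eta(W)}=h_\eta-\mathbb E\log\partial_uw(U,R).$$

The function $\bar w(u)=\mathbb E\,w(u,R)$ is finite and nondecreasing on $(0,1)$. Fatou's lemma gives $\bar w'(u)\ge\mathbb E\,\partial_uw(u,R)$ almost everywhere. By Jensen's inequality,
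$$\mathbb E\log\bar w'(U)\ge h_\eta-I(W;R).$$
In particular, the centered variable $\bar w(U)$ has standard deviation $\sigma>0$. Monotonicity gives $\int_0^1\eta(\bar w/\sigma)\,\bar w'/\sigma\,du\le1$. A second use of Jensen's inequality gives
$$\mathbb E\log\bar w'(U)\le h_\eta+\log\sigma.$$
Comparing the two bounds proves the lemma. ∎

**Proof of Theorem 8.** Fix $k$. Let $W$ be the $k$-th KR component of $Z$, evaluated at $Z$. Explicitly, $W$ is the normal quantile of the conditional distribution function of $Z_k$ given $Z_{<k}$. It is standard normal, independent of $Z_{<k}$, and nondecreasing in $Z_k$.

Put $R^i=(X^{-i},X^i_{<k})$. By triangularity and strict monotonicity, $(X^{-i},Z_{<k})$ determines $R^i$. Data processing and the independence of $W$ and $Z_{<k}$ give
$$I_{ik}:=I(Z_k;X^{-i}\mid Z_{<k})\ge I(W;X^{-i},Z_{<k})\ge I(W;R^i).$$

On an enlarged probability space, write $X^i_k$ as its conditional quantile function given $X^i_{<k}$, evaluated at a uniform variable $U^i$. This can be done with $U^i$ independent of $X^i_{<k}$ and with the pairs $(X^i,U^i)$ independent. Then $U^i$ is independent of $R^i$, and $W$ is a function of $(U^i,R^i)$ that is nondecreasing in $U^i$. Lemma 11 gives
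$$\sum_ie^{-2I_{ik}}\le\sum_i\operatorname{Var}\mathbb E[W\mid U^i]\le\operatorname{Var}W=1,$$
where the second step is Bessel's inequality for the independent variables $U^i$.

Finally, the chain rule gives $I(Z;X^{-i})=\sum_kI_{ik}$. By the arithmetic–geometric mean inequality,
$$\sum_ie^{-\frac2dI(Z;X^{-i})}\le\frac1d\sum_k\sum_ie^{-2I_{ik}}\le1.\quad∎$$
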